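# Optimal Compression of Topological Features for Phylogenetic Trees via Random Tip Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks for phylogenetic inference often start from node features that minimize the Dirichlet energy. These features are known to determine the tree topology when the $N$ tips have linearly independent encodings, which takes $N$ dimensions per node. In this paper, we ask how much of the topology is lost in fewer dimensions, and how much of the loss message passing can repair. For dimension $d$, precision $\epsilon\le N^{-3}$ and $T$ message passing steps, let $B=d\log(1/\epsilon)$. Whenever $B\le N^{1-\eta}$ for a fixed $\eta>0$, we show that the smallest achievable worst-case reconstruction error is, up to rounding, $\Theta(N\log N/(2^TB))$ tree bisection and reconnection moves. Gaussian tip features attain this rate with a polynomial time decoder, and no other tip encoding or averaging rule improves on it. In contrast, one random scalar per tip identifies any given topology with high probability.

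## 1 Introduction

Learning-based methods for phylogenetic inference need numerical representations of tree topologies. Zhang (2023) introduced one that gives the tips one hot vectors, extends them to the interior nodes by minimizing the Dirichlet energy, and passes the result to a graph neural network (GNN). It is supported by an identifiability theorem: if the tip features are linearly independent, the set of interior features determines the topology. The same features underlie the autoregressive models ARTree (Xie & Zhang, 2023) and ARTreeFormer (Xie et al., 2025).

Linear independence, however, is expensive. It requires at least $N$ dimensions, so the features of one tree have $\Omega(N^2)$ entries. It can also disappear inside the network. Applying a linear layer with $d$ outputs to the features is the same as encoding the tips by the columns of its weight matrix. Once $N>d$, the identifiability theorem says nothing about what the later layers receive. It is therefore natural to ask how far the tip encoding can be compressed, and whether depth can make up for missing dimensions.

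In this paper, we determine the tradeoff between dimension, precision and depth. At precision $\epsilon=N^{-\beta}$ with fixed $\beta\ge3$, and for $d\le N^{1-\eta}$, the optimal worst-case error is, up to rounding, of order

$$\frac{N}{2^T d}$$

tree rearrangements. One message passing step is thus worth a doubling of the dimension. The upper bound comes from a lattice generated by the node features, in which linear independence is automatically robust. The lower bound hides exchanges of subtrees behind sets of tips with nearly equal means. Together they locate the threshold for lossless representation of all topologies within a factor $O(\log N)$.

## 2 Background

**Notation** Let $\tau=(V,E)$ be an unrooted bifurcating topology whose tips are named $1,\dots,N$, and let $\mathcal N(u)$ be the set of neighbors of $u$. A *tip encoding* is a $d\times N$ matrix $A$ with columns $a_i$. The Dirichlet energy $\sum_{(u,v)\in E}\|x_u-x_v\|_2^2$ is minimized by the unique solution of

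$$3x_u=\sum_{v\in\mathcal N(u)}x_v\quad(u\text{ interior}),\qquad x_i=a_i\quad(i\text{ a tip}).\tag{1}$$

We write $p_v\in\mathbb R^N$ for the solution under one hot encoding. Each $p_v$ is a probability vector (Zhang, 2023, Theorem 1), and $x_v=Ap_v$ by linearity.

Logarithms are to base 2, and $\|\cdot\|$ is the maximum norm. Throughout,

$$N\ge24,\qquad 1\le d\le N,\qquad 0<\epsilon\le N^{-3},\qquad B=d\log(1/\epsilon).$$

Up to a constant factor, $B$ is the number of bits in a vector of $[-1,1]^d$ stored to precision $\epsilon$.

**Tree distances** A tree bisection and reconnection (TBR) move deletes an edge and rejoins the two pieces by a new edge. An *agreement forest* of $\tau$ and $\tau'$ is a partition of the tips such that the two trees induce the same topology on every part, and the parts span vertex-disjoint subtrees in each tree. Allen & Steel (2001) proved that $d_{\rm TBR}(\tau,\tau')$ is the least number of parts in an agreement forest, minus one. The subtree prune and regraft distance lies between $d_{\rm TBR}$ and $2d_{\rm TBR}$, so our rates apply to it as well.

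**The input of a graph neural network** The depth $T$ *view* of a node $u$ is the ball of radius $T$ around $u$, taken up to isomorphism. Its center is marked, its tips are named, and each of its nodes $v$ carries the vector $x_v$. A GNN with $T$ message passing steps and a permutation invariant readout computes a function of the multiset of views.

A *$(T,\epsilon)$-observation* of $\tau$ is this multiset after every vector in every view has been changed arbitrarily by at most $\epsilon$. The case $T=0$ is a finite precision version of the setting of Zhang's identifiability theorem. A *decoder* maps observations to topologies. We study

$$\mathcal E(N,d,\epsilon,T)=\min_{A\in[-1,1]^{d\times N}}\ \min_{\text{decoders }\widehat\tau}\ \max_{\tau,\,O}\ d_{\rm TBR}\big(\tau,\widehat\tau(O)\big),$$

where $O$ ranges over the $(T,\epsilon)$-observations of $\tau$.

## 3 Proposed Method

We first describe a random tip encoding and a decoder, and bound their error. We then give a lower bound that holds for every encoding.

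### 3.1 Random Tip Encoding

The *Gaussian encoding* has independent normal entries with mean $0$ and variance $1/N$. All its entries lie in $[-1,1]$ with probability at least $1-2N^2e^{-N/2}>0.99$. The two-pass algorithm of Zhang (2023) computes the resulting features in $O(Nd)$ arithmetic operations.

#### 3.1.1 A Polynomial Time Decoding Algorithm

For $T=0$, the decoder looks for approximate instances of (1). For $T\ge1$, it overlaps views, which requires some terminology.

A *port* is a view together with a chosen neighbor of its center. Its *window* consists of the nodes within distance $T-1$ of the center or of the chosen neighbor. Two ports, possibly equal, *match* if some isomorphism between their windows

- sends center to chosen neighbor and chosen neighbor to center,
- preserves tips and their names, and
- changes each observed vector by at most $2\epsilon$.

Matching can be tested in polynomial time by dynamic programming over pairs of subtrees.

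**Algorithm 1: Decoding a $(T,\epsilon)$-observation**

1. Create one node for each view.
2. If $T=0$, let $y_v$ denote the observed vectors. For each interior node $u$, list the sets $C$ of three other nodes with $\|3y_u-\sum_{c\in C}y_c\|\le6\epsilon$. If there is exactly one, join $u$ to its members.
3. If $T\ge1$, then for each port that matches exactly one port, join the two corresponding nodes.
4. Discard the components without tips, and replace every other component by the topology it induces on its tips.
5. Link these topologies one at a time, each by a new edge whose ends subdivide existing edges or are isolated tips. Return the result.

#### 3.1.2 Representation Power

The algorithm can miss an edge only when $A$ creates an approximate linear relation that the one hot features do not satisfy. The entries of $p_v$ can be exponentially small, so it is not clear beforehand that such relations are unlikely. The following lemma controls them.

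**Lemma 1 (Volume Bound).** *For any topology, any $m$ linearly independent integer combinations of the vectors $p_v$ span a parallelepiped of $m$-dimensional volume at least $(2\sqrt N)^{-m}$.*

Consider all vectors

$$f=3p_u-p_{v_1}-p_{v_2}-p_{v_3},\qquad u,v_1,v_2,v_3\in V,\tag{2}$$

with repetitions allowed. Let $Z(\tau)$ be the span of those with $\|Af\|\le12\epsilon$, and let $r(\tau)=\dim Z(\tau)$. The true equations (1) contribute only the zero vector, so $r(\tau)$ counts independent spurious relations.

**Lemma 2.** *For the Gaussian encoding, any fixed $\tau$ and any integer $m\ge1$,*

$$\mathbb P\big(r(\tau)\ge m\big)\le\big[(2N)^4(24N\epsilon)^d\big]^m.$$

**Lemma 3.** *For any encoding and any $(T,\epsilon)$-observation of $\tau$, the output $\widehat\tau$ of Algorithm 1 satisfies*

$$d_{\rm TBR}(\tau,\widehat\tau)\le C_0\,2^{-T}r(\tau),$$

*where $C_0=42\cdot15^3$. For $T\ge1$, the constant can be replaced by $24$.*

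**Theorem 1 (Uniform Reconstruction).** *Let $C_1=36C_0$. With probability at least $1-(2N)^{-N}$, the Gaussian encoding has the following property. For every $T$, every $\tau$ and every $(T,\epsilon)$-observation of $\tau$, Algorithm 1 returns a topology $\widehat\tau$ with*

$$d_{\rm TBR}(\tau,\widehat\tau)\le C_1\frac{N\log N}{2^TB}.$$

Much less is needed for a single topology.

**Corollary 1 (Scalar Features).** *Take the Gaussian encoding with $d=1$. Let $\tau$ be fixed, or drawn independently of the encoding from any distribution. With probability at least $1-384N^5\epsilon$, Algorithm 1 recovers $\tau$ exactly from each of its $(0,\epsilon)$-observations.*

These statements are proved in Appendix A.

### 3.2 Limits of Arbitrary Encodings

One might hope to do better by learning the encoding, or by replacing Dirichlet energy minimization with another form of propagation. Our lower bound covers both.

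An *averaging rule* assigns to each node $w$ of each unlabeled bifurcating tree a probability distribution $K(w,\cdot)$ on the leaves, in a way that commutes with tree isomorphisms. If the leaves are named by a labeling $\ell$, the feature of $w$ is $\sum_tK(w,t)a_{\ell(t)}$. The Dirichlet features are one example.

**Lemma 4.** *Suppose $B\le N/256$. Let $\lambda=\log(N/B)$, and let $q$ be the least power of two with $q\ge4B/\lambda$. For any $A\in[-1,1]^{d\times N}$, there are $\lfloor N/(4q)\rfloor$ pairs of $q$-element sets of tips, with all sets disjoint, such that the two mean feature vectors in each pair differ by at most $\epsilon$.*

**Theorem 2 (Lower Bound).** *Suppose $B\le N/256$. For any $A\in[-1,1]^{d\times N}$, any averaging rule and any $T$, there are topologies $\tau,\tau'$ with a common $(T,\epsilon)$-observation and*

$$d_{\rm TBR}(\tau,\tau')\ge\left\lfloor\frac{N\log(N/B)}{64\cdot2^TB}\right\rfloor.$$

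For binary codes and quantized weight matrices, the confusion is exact.

**Corollary 2.** *Suppose $A$ has integer entries of absolute value at most $N^2$, and $d\le N/(2^{T+10}\log N)$. Then two distinct topologies have identical multisets of depth $T$ views. Every GNN with $T$ message passing steps and a permutation invariant readout gives them the same output.*

The proofs are in Appendix A.

## 4 Consequences

### 4.1 The Tradeoff between Dimension, Precision and Depth

A decoder that receives a common observation of two topologies at distance $k$ errs by at least $k/2$ on one of them. Theorems 1 and 2 therefore give our main result.

**Theorem 3 (Optimal Rate).** *If $0<\eta<1$ and $B\le\min\{N^{1-\eta},N/256\}$, then for every $T\ge0$,*

$$\frac12\left\lfloor\frac{\eta}{64}\cdot\frac{N\log N}{2^TB}\right\rfloor\ \le\ \mathcal E(N,d,\epsilon,T)\ \le\ C_1\frac{N\log N}{2^TB}.$$

Without the restriction on $B$, Theorems 1 and 2 show that lossless representation of all topologies is possible if $2^TB>C_1N\log N$ and impossible if $2^TB\le N/256$.

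At bounded depth and inverse polynomial precision, no lossless encoding can thus save more than a factor $O(\log N)$ in dimension over one hot encoding. By Corollary 1 with $\epsilon=N^{-6}$, however, $O(\log N)$ bits per node suffice with high probability for a topology drawn from any fixed posterior. The cost of a guarantee for all topologies is exponentially larger.

### 4.2 Recovery of Splits

Variational phylogenetic methods often work with splits, the bipartitions of the tips induced by edges. For splits, the worst-case loss is almost total.

**Theorem 4.** *Suppose $B\le N/256$. For any $A\in[-1,1]^{d\times N}$ and any $T$, there are two topologies whose Dirichlet features have a common $(T,\epsilon)$-observation, and which share at most*

$$2^{T+5}\big(T+2+\log(1/\epsilon)\big)\frac{B}{\log(N/B)}$$

*of their $N-3$ nontrivial splits.*

The proof is in Appendix A. For fixed $T$, inverse polynomial precision and $d\le N^{1-\eta}$, the two topologies share only $O(d\log N)$ nontrivial splits. So Theorem 1 has no counterpart for the Robinson–Foulds distance in this range.

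## 5 Conclusion

We determined, up to constant factors and rounding, how many tree rearrangements are lost when Dirichlet node features are compressed to $B\le N^{1-\eta}$ bits. Random tip features are optimal in this range, and each additional step of depth halves the loss.

For $B=N^{1-o(1)}$, our bounds can differ by a factor of order $\log N$, and we have not closed this gap. The constants are not optimized, and the lower bounds concern worst-case trees far larger than the usual benchmarks with 27 to 64 taxa. The upper bound concerns the information present in the views. Whether a trained GNN extracts it is a separate question.

## A Proofs for Lemmas, Theorems, and Corollaries

**Setup for Lemmas 1–3**

Root $\tau$ at a tip $\rho$, so that every interior node has a parent and two children. List the interior nodes as $w_3,\dots,w_N$, with ancestors before descendants. Partition $V$ into *layers*

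$$S_1=\{\rho\},\qquad S_2=\{w_3\},\qquad S_j=\{\text{children of }w_j\}\quad(3\le j\le N).$$

Let $U_j$ be the span of the $p_v$ with $v\in S_1\cup\dots\cup S_j$, and let $U_0=\{0\}$. Choose $s_j\in S_j$ for each $j$.

For $j\ge3$, let $s_j'$ be the sibling of $s_j$ and let $w_j'$ be the parent of $w_j$. Both $w_j$ and $w_j'$ lie in layers before $S_j$, and

$$p_{s_j}+p_{s_j'}=3p_{w_j}-p_{w_j'}\in U_{j-1}.\tag{3}$$

By induction, every $p_v$ with $v\in S_1\cup\dots\cup S_j$ is an integer combination of $p_{s_1},\dots,p_{s_j}$. The tips' vectors span $\mathbb R^N$, so $p_{s_1},\dots,p_{s_N}$ is a basis and $\dim U_j=j$. Equation (3) now gives the following fact.

> **(P)** Let $f=\sum_v\alpha_vp_v$ with $\alpha\neq0$, and let $S_j$ be the last layer on which $\alpha$ is not identically zero. Unless $S_j$ consists of two nodes with equal coefficients, $f\in U_j\setminus U_{j-1}$.

Call $S_j$ a *pivot layer* of a subspace $Y$ if $Y$ meets $U_j\setminus U_{j-1}$. These are the indices at which $\dim(Y\cap U_j)$ increases, so $Y$ has exactly $\dim Y$ pivot layers.

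**Proof for Lemma 1**

We first show that

$$\operatorname{dist}_2(p_{s_j},U_{j-1})\ge\frac1{2\sqrt N}\qquad(1\le j\le N).\tag{4}$$

Let $\phi(t)=2-2^{1-t}$. Then $\phi(0)=0$, $\phi(1)=1$ and $3\phi(t)=\phi(t-1)+2\phi(t+1)$. Define $g:V\to[-2,2]$ as follows.

- For $j=1$, let $g\equiv1$.
- For $j=2$, let $g(v)=\phi(\operatorname{dist}(\rho,v))$.
- For $j\ge3$, let $g(v)=\phi(\operatorname{dist}(w_j,v))$ on the subtree rooted at $s_j$, the negative of this on the subtree rooted at $s_j'$, and zero elsewhere.

In each case $g$ satisfies the interior equations in (1), vanishes on $S_1,\dots,S_{j-1}$, and has $g(s_j)=1$. If $h\in\mathbb R^N$ lists its values at the tips, then $g(v)=\langle p_v,h\rangle$ by uniqueness. Thus $h\perp U_{j-1}$, $\langle p_{s_j},h\rangle=1$ and $\|h\|_2\le2\sqrt N$, which proves (4).

The given $m$ vectors have integer coordinates in the basis $(p_{s_j})$. Unimodular row operations preserve their volume. Using such operations, we turn them into vectors $f_1,\dots,f_m$ whose last nonzero coordinates occur at positions $j_1<\dots<j_m$.

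These coordinates are nonzero integers, and $f_1,\dots,f_{i-1}\in U_{j_i-1}$. By (4), each $f_i$ is at distance at least $1/(2\sqrt N)$ from the span of its predecessors. The volume is the product of these distances. ∎

**Proof for Lemma 2**

If $r(\tau)\ge m$, then some $m$ linearly independent vectors $f_1,\dots,f_m$ of the form (2) all satisfy $\|Af_i\|\le12\epsilon$. There are at most $(2N)^{4m}$ candidate tuples. Fix one, with Gram matrix $G$.

For a row $a$ of $A$, the vector $(\langle a,f_i\rangle)_{i\le m}$ is Gaussian with covariance $G/N$. By Lemma 1, its density is at most

$$(N/2\pi)^{m/2}(\det G)^{-1/2}\le\big(2N/\sqrt{2\pi}\big)^m\le N^m.$$

It therefore lies in $[-12\epsilon,12\epsilon]^m$ with probability at most $(24N\epsilon)^m$. The $d$ rows are independent, and a union bound over the tuples completes the proof. ∎

**Proof for Lemma 3**

Write $Z=Z(\tau)$ and $r=r(\tau)$. We show that steps 2 and 3 add only edges of $\tau$, and we bound the number $k$ of edges they miss. The components then give an agreement forest of $\tau$ and $\widehat\tau$ with at most $k+1$ parts, so $d_{\rm TBR}(\tau,\widehat\tau)\le k$.

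*The case $T\ge1$.* Call two nodes $z,z'$ equivalent if $p_z-p_{z'}\in Z$. Let $W$ be the union of the classes with at least two members. By (P), of any two distinct equivalent nodes, at least one lies in a pivot layer of $Z$. Each class therefore has at most one member outside the pivot layers. These layers contain at most $2r$ nodes, so $|W|\le4r$.

Ports correspond to directed edges, and $(u,v)$ always matches $(v,u)$. Hence only true edges are added.

Suppose $\{u,v\}$ is missed. Then there is an isomorphism $\psi$ from its window to a window of $\tau$ such that $(\psi u,\psi v)\ne(u,v)$, every tip in the window is fixed, and $\|x_z-x_{\psi z}\|\le4\epsilon$ throughout the window. The vector $3p_z-3p_{\psi z}$ has the form (2), so it lies in $Z$. Thus every node moved by $\psi$ belongs to $W$.

If $\psi$ fixed a node on each side of $\{u,v\}$, it would fix the path between them, and hence both $u$ and $v$. So on one side, say that of $v$, it fixes no node. All nodes on that side within distance $T-1$ of $v$ are then interior nodes in $W$.

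For $t\ge1$, let $W_t$ be the set of nodes $z$ such that $z$ and all its descendants within $t-1$ generations are interior nodes in $W$. Both children of a node in $W_{t+1}$ lie in $W_t$, so $|W_t|\le2^{1-t}|W|$. We count the missed edges according to their direction.

- If $v$ is a child of $u$, then $v\in W_T$. There are at most $2^{1-T}|W|$ such edges.
- If $v$ is the parent of $u$ and $T\ge2$, then the sibling of $u$ lies in $W_{T-1}$. There are at most $2^{2-T}|W|$ such edges. The same bound holds for $T=1$, since $v\in W$ has two children.

Hence $k\le6\cdot2^{-T}|W|\le24\cdot2^{-T}r$.

*The case $T=0$.* The set $\mathcal N(u)$ always passes the test in step 2, so only true edges are added. Call an interior node $u$ *ambiguous* if another set $C$ also passes. In that case $3p_u-\sum_{c\in C}p_c\in Z$. Every missed edge has an ambiguous endpoint.

For a subspace $Y$, let $D(Y)$ consist of the nodes in its pivot layers, their children and their grandchildren. Then $|D(Y)|\le14\dim Y$, and $D(Y)$ increases with $Y$.

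*Claim.* Let $u$ be interior, and let $C\subseteq V\setminus\{u\}$ satisfy $|C|\le3$ and $C\ne\mathcal N(u)$. If $f=3p_u-\sum_{c\in C}p_c$ lies in $Y$, then $\{u\}\cup C$ meets $D(Y)$.

This follows directly from (P), unless the last layer meeting $\{u\}\cup C$ consists of two nodes $a,b\in C$. In that case, let $w$ be their parent and $w'$ the parent of $w$. By (3),

$$f=3p_u-3p_w+p_{w'}-\sum_{c\in C\setminus\{a,b\}}p_c.$$

Write $c$ for the third element of $C$, if there is one. After collecting terms, the nonzero coefficients are as follows.

| | $u=w$ | $u=w'$ | $u\notin\{w,w'\}$ |
|---|---|---|---|
| no third element | $1$ | $4,-3$ | $3,-3,1$ |
| $c=w$ | excluded | $4,-4$ | $3,-4,1$ |
| $c=w'$ | excluded | excluded | $3,-3$ |
| $c\notin\{w,w'\}$ | $1,-1$ | $4,-3,-1$ | $3,-3,1,-1$ |

The excluded cases have $u\in C$ or $C=\mathcal N(u)$. In every other case the listed coefficients are distinct, so (P) puts one of $u,c,w,w'$ in a pivot layer of $Y$. If that node is $w$ or $w'$, then $a\in D(Y)$. This proves the claim.

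Now set $Y_0=Z$ and $Y_{i+1}=Y_i+\operatorname{span}\{p_v:v\in D(Y_i)\}$, so that $\dim Y_i\le15^ir$. Suppose an ambiguous node $u$ lies outside $D(Y_3)$, and let $C\neq\mathcal N(u)$ pass its test.

The claim gives an element of $C$ in $D(Y_0)$. After we remove it from $C$, the vector $3p_u-\sum_{c\in C}p_c$ lies in $Y_1$. Two more such steps give $3p_u\in Y_3$. The claim with $C=\emptyset$ then gives $u\in D(Y_3)$, a contradiction.

There are thus at most $14\cdot15^3r$ ambiguous nodes, and $k\le42\cdot15^3r$. ∎

**Proof for Theorem 1**

Since $24N\epsilon\le N^2\epsilon\le\epsilon^{1/3}$, we have $(24N\epsilon)^d\le2^{-B/3}$. Let $m=\lceil18N\log(2N)/B\rceil$.

If $m>N$, then $r(\tau)<m$ always. Otherwise, we apply Lemma 2 to each of the $(2N-5)!!\le(2N)^N$ topologies and obtain

$$\mathbb P\big(\exists\tau:\ r(\tau)\ge m\big)\le(2N)^{5N}2^{-mB/3}\le(2N)^{-N}.$$

Outside this event, $r(\tau)\le m-1\le36N\log N/B$ for every $\tau$. The theorem follows from Lemma 3. ∎

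**Proof for Corollary 1**

Lemma 2 with $m=d=1$ gives $\mathbb P(r(\tau)\ge1)\le384N^5\epsilon$. When $r(\tau)=0$, Lemma 3 gives exact recovery. ∎

**Proof for Lemma 4**

We use the following theorem of Frankl & Wilson (1981). If $q$ is a prime power, then a family of $(2q-1)$-element subsets of an $n$-element set, no two of which share exactly $q-1$ elements, has at most $\binom n{q-1}$ members.

We have $\lambda\ge8$. Also $4B/\lambda\ge1$, because $B\ge3\log N$. Hence

$$q<8B/\lambda\le B\le N/256.\tag{5}$$

It suffices to find one pair among any $n\ge N/2$ tips, since the pairs can then be removed one after another.

To each $(2q-1)$-element set $F$ of these tips, assign the point $q^{-1}\sum_{i\in F}a_i\in[-2,2]^d$. Partition this cube into at most $\lceil4/\epsilon\rceil^d\le2^{2B}$ cells of side at most $\epsilon$. By (5),

$$\frac{\binom n{2q-1}}{\binom n{q-1}}=\prod_{i=q}^{2q-1}\frac{n-i+1}{i}\ge\Big(\frac N{8q}\Big)^q>2^{(\lambda-3)q}\ge2^{\lambda q/2}\ge2^{2B}.$$

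Some cell therefore receives more than $\binom n{q-1}$ sets, and two of them, $F$ and $F'$, share exactly $q-1$ elements. The sets $F\setminus F'$ and $F'\setminus F$ are disjoint and have $q$ elements each. Their means differ by at most $\epsilon$. ∎

**Proof for Theorem 2**

Take $q$ and the pairs from Lemma 4. A *block* is a pendant complete binary subtree with $q$ leaves. A *bundle* is a pendant complete binary subtree with $2^Tq$ leaves. It contains $2^T$ blocks, whose roots lie at depth $T$.

The automorphisms that fix everything outside a block act transitively on its leaves. For a node $w$ outside the block, $K(w,\cdot)$ is therefore constant on these leaves, and the feature of $w$ depends on their features only through the mean. Moreover, the radius $T$ ball around a node outside a bundle misses all the blocks of that bundle. This gives the following fact.

> **(Q)** Suppose two labelings agree outside some disjoint bundles, and on each block of these bundles their mean features differ by at most $\epsilon$. Then for any node outside these bundles, its two views have the same tip names, and corresponding vectors differ by at most $\epsilon$.

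*Construction.* Let $k=\lfloor N/(2^{T+3}q)\rfloor$. By (5), $k$ is at least the bound in the theorem. Choose an unlabeled tree with $N$ leaves that contains $k$ disjoint pendant subtrees

$$\big((P_i,Q_i),(P_i',Q_i')\big),\qquad 1\le i\le k,$$

where $P_i,Q_i,P_i',Q_i'$ are bundles. These subtrees use at most $N/2$ leaves.

Let $\sigma_i$ be an involutive automorphism that exchanges $P_i$ with $P_i'$ and $Q_i$ with $Q_i'$, and fixes everything outside the $i$-th subtree. Choose a labeling $\ell$ in which any two blocks exchanged by some $\sigma_i$ carry one of the pairs from Lemma 4. This takes $2^{T+1}k\le N/(4q)$ pairs.

Let $\kappa$ be the permutation of the nodes that equals $\sigma_i$ on $P_i\cup P_i'$ for each $i$ and is the identity elsewhere. Let $\tau$ and $\tau'$ be the topologies with labelings $\ell$ and $\ell\circ\kappa$.

*A common observation.* We compare the view of $z$ in $\tau$ with the view of $\kappa z$ in $\tau'$.

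If $z$ lies in none of the $P_i\cup P_i'$, then $\kappa z=z$ and (Q) applies directly.

If $z\in P_i\cup P_i'$, the view of $\kappa z=\sigma_iz$ in $\tau'$ is isomorphic to the view of $z$ under the labeling $\ell\circ\kappa\circ\sigma_i$. This labeling differs from $\ell$ only on $Q_i,Q_i'$ and on the $P_j,P_j'$ with $j\ne i$, where it exchanges paired blocks. Since $z$ lies outside these bundles, (Q) applies again.

The exact views of $\tau'$ thus form a $(T,\epsilon)$-observation of both topologies.

*The distance.* For each $i$, choose one tip from each of $P_i,Q_i,P_i',Q_i'$ in $\tau$. These four tips have different topologies in $\tau$ and $\tau'$. The $k$ quartets span disjoint subtrees of $\tau$.

The parts of an agreement forest with $j+1$ parts can be separated from one another by deleting $j$ edges of $\tau$. If $j<k$, some quartet stays connected and so lies in one part, which is impossible. Hence $d_{\rm TBR}(\tau,\tau')\ge k$. ∎

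**Proof for Corollary 2**

Apply the preceding construction to $A/N^2$ with $\epsilon=N^{-3}$. Then $2^TB=3\cdot2^Td\log N\le N/256$, so Theorem 2 gives distinct topologies.

The coordinates of the block means are integer multiples of $1/(qN^2)$, which exceeds $\epsilon$. Paired means are therefore equal, and the views compared in (Q) are identical. ∎

**Proof for Theorem 4**

Let $L=T+\lceil\log(1/\epsilon)\rceil$ and $M=2^{T+1}(L+1)q$. By (5), the stated bound is at least $2M$. If $M>N/2$, we may take the two topologies equal. So assume $M\le N/2$.

*Construction.* Take a path $v_1,\dots,v_n$ with $n=2L+N-M$. For $j\le L$, attach a bundle $Q_j$ to $v_j$ and a bundle $Q_j'$ to $v_{n+1-j}$. Attach a single leaf to every other node of the path. Finally, attach bundles $P$ and $P'$ to $v_1$ and $v_n$. The resulting tree is bifurcating and has $N$ leaves, of which $M$ lie in bundles.

Let $\sigma$ be an involutive automorphism that reverses the path and exchanges each bundle with its primed copy. Choose $\ell$ so that blocks exchanged by $\sigma$ carry pairs from Lemma 4. Let $\kappa$ equal $\sigma$ on $P\cup P'$ and the identity elsewhere. Let $\tau,\tau'$ have labelings $\ell$ and $\ell\circ\kappa$.

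*A common observation.* For $z\notin P\cup P'$, the two views of $z$ differ by at most $\epsilon$, by (Q).

Now let $z\in P$, the case $z\in P'$ being symmetric. The view of $\kappa z$ in $\tau'$ is isomorphic to the view of $z$ under $\ell\circ\kappa\circ\sigma$. This labeling equals $\ell$ on $P\cup P'$ and $\ell\circ\sigma$ elsewhere.

The radius $T$ ball around $z$ contains no single leaf and misses the blocks of all the $Q_j$ and $Q_j'$. Its tip names are therefore unchanged. The feature of a node $w$ in the ball changes by at most $\epsilon+2g(w)$, where $g(w)$ is the total mass that $p_w$ gives to the single leaves.

Root the tree at $v_{L+1}$. The function $g$ solves (1) and vanishes at all the tips of the branch containing $P$. On that branch, the two-pass recursion and Lemma 1 of Zhang (2023) give

$$g(u)=c_u\,g(\text{parent of }u),\qquad 0\le c_u\le\tfrac12.$$

Since $\operatorname{dist}(w,v_{L+1})\ge L+1-T$, we obtain $g(w)\le2^{T-L-1}\le\epsilon/2$.

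Corresponding views therefore differ by at most $2\epsilon$, and their midpoints form a common $(T,\epsilon)$-observation.

*The splits.* In $\tau$, each edge of the path separates the tips of $P\cup Q_1$ from those of $P'\cup Q_1'$. No split of $\tau'$ does so, because there the tips of $P$ and $P'$ have changed places. Every other nontrivial split of $\tau$ comes from the edge above an interior node of a bundle, and there are fewer than $M$ of these. ∎

## B Related Works

The closest result is the identifiability theorem of Zhang (2023), which treats exact features, linearly independent encodings and $T=0$. Xie et al. (2025) accelerate the computation of the features by fixed-point iteration, while keeping the one hot encoding. We know of no earlier reconstruction guarantee or lower bound for these features with $d<N$.

Reconstruction from local neighborhoods is the shotgun assembly problem of Mossel & Ross (2015), who also treat complete binary trees with independent random node labels. Step 3 of Algorithm 1 follows their principle of unique overlaps, and our subtree exchanges play the role of their blocking configurations. In our setting the labels are linearly dependent and are determined by the unknown tree, which may be chosen after the encoding.

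Random node features were studied for general GNNs by Sato et al. (2021), tradeoffs between depth and width by Loukas (2020), and randomized simulation of the Weisfeiler-Lehman test with few bits by Aamand et al. (2022). These works do not consider features propagated from the leaves of a tree.

Several of our tools are classical. The test functions in Lemma 1 are Haar-type harmonic functions, and bounding lattice volumes through Gram–Schmidt lengths is standard in lattice reduction (Lenstra et al., 1982). The pigeonhole step in Lemma 4 is that of coin weighing (Erdős & Rényi, 1963). The Frankl–Wilson theorem lets us make the colliding sets disjoint with size a power of two, so that each fills a complete binary subtree. Counting disjoint conflicting quartets is a standard way to bound agreement forests from below.
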